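\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{The Compression Cost of Protecting Sensitive Messages in Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conflict between compression and leakage is studied for index coding with $s$ sensitive messages and any number of non-sensitive ones, all independent, uniform and asymptotically long. Let $\beta$ be the broadcast rate, let $\Lc^*$ be the optimal leakage rate to a guessing adversary, and set $E=s-\Lc^*$. Suppose that each message is wanted by at most one receiver and that the adversary has no side information. For $0<\epsilon<1$, we prove that leakage rate $\Lc^*+\epsilon E$ is achievable at compression rate $\beta+E(\ln(1/\epsilon)-1+\epsilon)$. No smaller coefficient of $E$ works for all instances, even with nonlinear stochastic codes. Leakage rate exactly $\Lc^*$ is achievable at compression rate $\beta+6s^7$, and can require $\beta+\frac12 s\log_2 s$. Both assumptions are necessary for a bound in terms of $s$ alone, and we also give a bound that holds without them.
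\end{abstract}

\section{Introduction}\label{sec:intro}

In index coding \cite{birk,baryossef}, a server broadcasts one codeword to receivers that already hold some of its $n$ messages. Liu \emph{et al.} \cite{source} considered an eavesdropper who tries to guess $s$ \emph{sensitive} messages, and observed that the other messages can serve as keys. They found the least leakage of deterministic scalar linear codes, and gave a lower bound on the optimal leakage rate $\Lc^*$. They also showed that these keys are not free. In their four-message example the broadcast rate is $\beta=1$, but zero leakage requires rate $2$ \cite[Example~2]{source}. No such conflict arises when all messages are sensitive \cite{itw}.

How much longer must the broadcast be if it is to protect the sensitive messages? A key may reach a sensitive message only through a long chain of non-sensitive ones, and each message on the chain may be lost for compression. One might therefore expect a cost that grows with $n$.

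We show that this does not happen in \emph{unicast} instances, where each message is wanted by at most one receiver, if the adversary has no side information. Let $E=s-\Lc^*$ be the largest amount of protection that any code provides, and let
\begin{align}
\psi(\epsilon)=\ln(1/\epsilon)-1+\epsilon .
\end{align}
Under these two assumptions we prove the following.
\begin{itemize}
\item A fraction $1-\epsilon$ of the protection $E$ costs at most $\psi(\epsilon)E$ transmissions beyond $\beta$ (Theorem~\ref{thm:main}).
\item For every $\epsilon\in(0,1)$, the coefficient $\psi(\epsilon)$ is the smallest that works for all instances (Theorem~\ref{thm:converse}).
\item The full protection $E$ costs at most $6s^7$ transmissions (Theorem~\ref{thm:exact}), and can cost $\frac12s\log_2s$ (Theorem~\ref{thm:converse}).
\end{itemize}
For example, $99\%$ of the best possible protection never costs more than $3.62$ transmissions per sensitive message. Here $\beta$ and $\Lc^*$ are optima over all codes, including nonlinear and stochastic ones. The worst-case tradeoff thus has a closed form, although even comparing $\beta$ with a given integer is undecidable for unicast instances \cite[Theorem~9]{chen}.

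The reason is that a short codeword leaves much uncertainty about the messages, and this uncertainty is itself a source of keys. The more compression is lost by carrying a key across a set of messages, the more keys that set can supply instead. Our scheme splits the messages into blocks and lets block $j$ draw its keys from the $j-1$ earlier blocks. A harmonic sum then produces $\psi$.

Work on secure index coding \cite{dau,ong,mojahedian,liuvellambi} gives feasibility conditions, constructions and capacity bounds. We know of no earlier bound on the above cost that covers all unicast instances and does not grow with $n$. Our tools are classical: the entropy view of index codes \cite{riis}, covering by translates \cite{alon,langberg}, random binning for compression and key extraction \cite{sw,cn,matus}, flows with polymatroid supplies \cite{fujishige,lawler}, and Shearer's inequality \cite{shearer}.

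Section~\ref{sec:model} gives the model. Section~\ref{sec:ach} constructs the code, and Section~\ref{sec:conv} proves the matching converse. Section~\ref{sec:exact} treats leakage exactly $\Lc^*$. Section~\ref{sec:general} considers instances that violate the two assumptions.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model and Preliminaries}

We use the model of \cite{source}. The messages $X_v$, $v\in V=[n]$, are independent and uniform on $\Fb_q^t$. Receiver $i\in[m]$ knows $X_{A_i}$ and wants $X_{w_i}$. A receiver with several requests is counted as several receivers. A possibly stochastic encoder maps $X_V$ to a codeword $Y\in[M]$. The code is \emph{valid} if every receiver decodes without error, and its compression rate is $t^{-1}\log_qM$. For an instance $\Gamma$ and a set $J\subseteq V$, the subproblem $\Gamma(J)$ is obtained by deleting the messages outside $J$ and the requests for them.

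If nobody wants $X_v$, we add a dummy receiver that wants $X_v$ and knows only $X_v$. This changes nothing. In a unicast instance each message $v$ then has exactly one receiver, whose side information we denote by $A_v$. The digraph $D$ of the instance has an arc $u\to v$ whenever $u\in A_v$. Paths and cycles are directed and do not repeat vertices. A single vertex is a path, and a loop is a cycle.

A \emph{separation} of $T\subseteq V$ is a pair $(B,C)$ of disjoint vertex sets with
\begin{align}
T\subseteq B\cup C,\qquad A_v\subseteq B\cup C\quad\text{for all }v\in B.
\end{align}
Its \emph{order} is $|C|$. For a vector $d\in\mathbb{R}^V$ we write $d(A)=\sum_{v\in A}d_v$.

\subsection{Information Leakage Metric}

The set $V$ is partitioned into the adversary's side information $K$, the sensitive set $S$ and the non-sensitive set $U$. Let $k=|K|$ and $s=|S|$. The best guess of $X_S$ succeeds with probability
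\begin{align*}
{\rm P_s}=\sum_{x_K,y}\max_{x_S}P_{X_S,X_K,Y}(x_S,x_K,y).
\end{align*}
The leakage rate of the code is $t^{-1}\log_q(q^{ts}{\rm P_s})$ \cite{smith,issa,source}.

A pair $(R,\Lc)$ is \emph{achievable} if, for every $\delta>0$, some valid code has compression rate at most $R+\delta$ and leakage rate at most $\Lc+\delta$. The set of achievable pairs is closed. The smallest $R$ that occurs in it is $\beta$, and the smallest $\Lc$ is $\Lc^*$. For $\Lc\ge\Lc^*$, define
\begin{align}
R^*(\Lc)=\min\{R:(R,\Lc)\text{ is achievable}\}.
\end{align}
We assume $K=\emptyset$ until Section~\ref{sec:general}.

\subsection{Entropy Profiles}

Entropies are in base $q$. A set function on $V$ is \emph{almost entropic} if it is a limit of functions $A\mapsto H(Z_A)$, where the $Z_v$ are finite random variables. Such functions are monotone and submodular, and they form a closed convex cone \cite[Chapter~15]{yeung}. By averaging, every function $A\mapsto H(Z_A|P)$ belongs to this cone. We write $h(A|F)=h(A\cup F)-h(F)$ and omit braces around singletons.

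A \emph{profile} is an almost entropic function $h$ with
\begin{align}
h(v)\le1\ \ (v\in V),\qquad h(w_i|A_i)=0\ \ (i\in[m]).
\end{align}
If $h$ is a profile, then so is $h(\cdot|F)$. Its restriction to $V\setminus F$ is a profile of $\Gamma(V\setminus F)$. Conversely, a profile $h'$ of that subproblem gives the profile $A\mapsto h'(A\setminus F)$ of $\Gamma$.

A profile describes the uncertainty that remains after the broadcast. The next lemma makes this precise, by the standard arguments of \cite{riis,alon,langberg}.

\begin{lemma}\label{lem:profile}
Let $K=\emptyset$. A pair $(R,\Lc)$ is achievable if and only if some profile $h$ has $h(V)\ge n-R$ and $h(S)\ge s-\Lc$. Deterministic codes suffice.
\end{lemma}

\begin{IEEEproof}
A valid code gives the profile $h(A)=H(X_A|Y)/t$. We have $H(X_V|Y)\ge tn-\log_qM$, and Jensen's inequality gives $H(X_S|Y)\ge-\log_q{\rm P_s}$. Necessity follows because the set of profiles is compact.

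For sufficiency, fix $\delta>0$. Choose $Z_V$ with rational probabilities such that $|H(Z_A)-h(A)|\le\delta$ for all $A$. Let $\Ic$ be its type class of length $\ell$, where $\ell$ is a large multiple of the denominators. Put $t=\lceil(1+\delta)\ell\rceil$. Each component $v$ takes at most $q^t$ values on $\Ic$, so we may regard $\Ic$ as a subset of $(\Fb_q^t)^V$.

The projection $\Ic_A$ has $q^{\ell H(Z_A)-o(\ell)}$ elements, and its fibers in $\Ic$ have equal size. Each value of the $A_i$-component is compatible with a list of at most $q^{2\delta\ell}$ values of the $w_i$-component.

By random choice, at most $(1+tn\ln q)q^{tn}/|\Ic|$ translates of $\Ic$ suffice to cover $(\Fb_q^t)^V$. The server names the first translate that contains $X_V$. It also sends, for each receiver, the position of the wanted message in that receiver's list. This code is valid, and
\begin{align*}
M\le(1+tn\ln q)\,q^{tn+2m\delta\ell}/|\Ic|.
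\end{align*}
Each pair $(y,x_S)$ arises from at most $|\Ic|/|\Ic_S|$ message tuples. Hence
\begin{align*}
{\rm P_s}\le\frac{M|\Ic|}{q^{tn}|\Ic_S|}\le\frac{(1+tn\ln q)\,q^{2m\delta\ell}}{|\Ic_S|}.
\end{align*}
Let $\ell\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

In particular, there are profiles $g$ and $z$ with
\begin{align}
g(V)=n-\beta,\qquad z(S)=E=s-\Lc^*. \label{eq:gz}
\end{align}
Our task is to combine them into one profile.

\begin{remark}
The necessity proof uses only $H(X_S|Y)$, and $I(X_S;Y)/t$ is at most the leakage rate. Thus, for $K=\emptyset$, the achievable pairs are the same when leakage is measured by mutual information.
\end{remark}

\section{A Key-Recycling Index Code}\label{sec:ach}

We build the code from parts that need not be decodable on their own. A \emph{signed profile} is a difference $\varphi=f-d$, where $f$ is almost entropic, $d\in\mathbb{R}_{\ge0}^V$, and
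\begin{align}
d_{w_i}\ge f(w_i|A_i)\quad\text{for all }i\in[m]. \label{eq:signed}
\end{align}
One may think of $d_v$ as the length of a public hash that supplies what the receivers of $v$ are missing. Every profile is a signed profile, and nonnegative combinations of signed profiles are signed profiles.

\begin{lemma}\label{lem:hash}
Let $\varphi$ be a signed profile with $\varphi(J)\ge0$ for all $J\subseteq V$ and $\varphi(v)\le1$ for all $v$. Then
\begin{align*}
\bar\varphi(A)=\min_{J\supseteq A}\varphi(J)
\end{align*}
is a profile.
\end{lemma}

\begin{IEEEproof}
Clearly $\bar\varphi(v)\le1$. By \eqref{eq:signed}, adding $w_i$ to a set $J\supseteq A_i$ does not increase $\varphi$. Hence $\bar\varphi(w_i|A_i)=0$.

It remains to show that $\bar\varphi$ is almost entropic, which is a binning argument (cf.\ \cite{sw,matus}). Put
\begin{align*}
\rho(A)=\min_{J\supseteq A}\big(f(J)+d(V\setminus J)\big).
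\end{align*}
Since $\varphi\ge0$, we have $\bar\varphi=\rho-\rho(\emptyset)$. We show that $\rho-\rho(\emptyset)$ is almost entropic for every almost entropic $f$ and every $d\ge0$. By continuity, we may assume $f(A)=H(Z_A)$.

Take $\ell$ independent copies $Z_V^\ell$. Let $P_v\in\Fb_q^{\lceil\ell d_v\rceil}$ be the image of $Z_v^\ell$ under a uniformly random map. The maps are independent, and $\Theta$ denotes their collection. Subadditivity gives
\begin{align*}
H(Z_A^\ell,P_V|\Theta)\le\ell\rho(A)+n.
\end{align*}
Now fix a typical value $\zeta$ of $Z_V^\ell$, and draw a fresh sample. Split according to the set $J$ on which the sample agrees with $\zeta$. Averaged over $\Theta$, the probability that the sample agrees with $\zeta$ on $A$ and has the same hashes is at most
\begin{align*}
\sum_{J\supseteq A}\Pr(Z_J^\ell=\zeta_J)\,q^{-\ell d(V\setminus J)}\le q^{-\ell\rho(A)+o(\ell)}.
\end{align*}
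Jensen's inequality gives $H(Z_A^\ell,P_V|\Theta)\ge\ell\rho(A)-o(\ell)$. Therefore $H(Z_A^\ell|P_V,\Theta)/\ell$ tends to $\rho(A)-\rho(\emptyset)$.
\end{IEEEproof}

From here until Section~\ref{sec:general}, the instance is unicast. We use two special kinds of signed profile.

The first carries a key along a path $\gamma$. The function $e_\gamma(A)=\one(A\text{ meets }\gamma)$ is the entropy function of one uniform symbol held by all vertices of $\gamma$. Every vertex but the first can copy this symbol from its predecessor. Hence
\begin{align}
\varphi_\gamma(A)=e_\gamma(A)-\one(\gamma\text{ starts in }A) \label{eq:path}
\end{align}
is a signed profile. We have $\varphi_\gamma(V)=0$. On singletons, $\varphi_\gamma$ is $1$ at the non-initial vertices of $\gamma$ and $0$ elsewhere.

The second runs a code on a set $B$ and asks for keys on a disjoint set $C$. Call an almost entropic function $f$ \emph{valid on $(B,C)$} if $f(v)\le1$ for all $v$, and $f(v|A_v\cap(B\cup C))=0$ for all $v\in B$. Every profile is valid on every separation. If $f$ is valid on $(B,C)$, then
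\begin{align}
\varphi_{B,C,f}(A)=f(A\cap(B\cup C))-|A\cap C| \label{eq:region}
\end{align}
is a signed profile. On singletons it is at most $1$ in $B$ and at most $0$ elsewhere.

Next we decide where the keys come from. Fix a target set $T\subseteq V$, capacities $b_v>0$, and a nonnegative submodular function $\pi$ with $\pi(\emptyset)=0$, called the \emph{key budget}. A \emph{flow} is a collection of paths $\gamma$ ending in $T$, with weights $\mu_\gamma>0$, that satisfies two conditions:
\begin{itemize}
\item the \emph{load} of each vertex $v$, which is the total weight of the paths containing $v$, is at most $b_v$;
\item $r(A)\le\pi(A)$ for all $A$, where the \emph{supply} $r_v$ is the total weight of the paths starting at $v$.
\end{itemize}
The \emph{value} of the flow is $r(V)$. A set $A$ is \emph{tight} if $r(A)=\pi(A)$. By submodularity, a union of tight sets is tight. We call the largest tight set the \emph{exhausted set}.

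\begin{lemma}\label{lem:flow}
For every $\theta\ge0$, there is a flow of value at most $\theta$ whose exhausted set $F$ contains all non-initial vertices of its paths, and for which one of the following holds.
\begin{enumerate}
\item The value is $\theta$.
\item The value is less than $\theta$, and $T$ has a separation $(B,C)$ with $B\subseteq F$ and $b(C)\le r(V)$. Each $c\in C$ has load $b_c$. A path of the flow that meets $C$ does so exactly once, and does not visit $B$ before then. Each vertex of $B$ has a path to $T$ inside $B$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Among the flows of largest value not exceeding $\theta$, choose one that minimizes $\sum_\gamma\mu_\gamma|\gamma|$. Suppose that a non-initial vertex $v$ of one of its paths lies outside $F$. No tight set contains $v$, so a little weight can be moved from the path to its suffix starting at $v$. This contradicts minimality.

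If the value is less than $\theta$, then the flow has maximum value. The max-flow min-cut theorem for polymatroid supplies \cite{fujishige,lawler} states that this value is the minimum of $\pi(J)+b(C)$ over all $J,C\subseteq V$ such that $C$ meets every path from $V\setminus J$ to $T$. (Apply it to the polymatroid rank function $A\mapsto\min_{J\supseteq A}\pi(J)$, which imposes the same constraints on $r\ge0$.) For a minimizing pair, equality holds throughout
\begin{align*}
r(J)+r(V\setminus J)&\le\pi(J)+\sum_\gamma\mu_\gamma|\gamma\cap C|\\
&\le\pi(J)+b(C).
\end{align*}
So $J$ is tight and each $c\in C$ has load $b_c$. Moreover, paths that start in $J$ avoid $C$, and all other paths meet $C$ exactly once.

Let $B$ be the set of vertices that reach $T$ in $D-C$. Then $(B,C)$ is a separation of $T$, and $B\subseteq J\subseteq F$. A path that visited $B$ before meeting $C$ would start in $B\subseteq J$, which is impossible.
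\end{IEEEproof}

The point of the lemma is that keys travel only through messages whose own keys have been used up. This limits the compression that is lost.

\begin{theorem}\label{thm:main}
For every unicast instance with $K=\emptyset$ and every $\epsilon\in(0,1)$,
\begin{align}
R^*(\Lc^*+\epsilon E)\le\beta+\psi(\epsilon)E. \label{eq:main}
\end{align}
\end{theorem}

\begin{IEEEproof}
Take $g$ and $z$ from \eqref{eq:gz}, and fix integers $1\le a<N$. We use $N$ blocks. Block $j$ gives up compression on a set $F_j$ and keeps the profile $g(\cdot|F_j)$.

\emph{Choice of the sets.} Put $F_1=\dots=F_a=\emptyset$ and $\pi_a=ag$. For $j=a+1,\dots,N$, apply Lemma~\ref{lem:flow} with target $S$, unit capacities, budget $\pi_{j-1}$ and $\theta=E$. Let $r_j$ be the supply and $F_j$ the exhausted set. Define
\begin{align}
\pi_j&=\pi_{j-1}-r_j+g(\cdot|F_j)\nonumber\\
&=\sum_{i\le j}g(\cdot|F_i)-\sum_{a<i\le j}r_i. \label{eq:budget}
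\end{align}
This function is again nonnegative and submodular. Since $F_j$ was tight, $\pi_j(F_j)=0$. Thus $F_j$ is also tight for the next flow, and so $F_j\subseteq F_{j+1}$.

\emph{Loss of compression.} Let $\Sigma_j=\sum_{i\le j}g(F_i)$. For $j>a$,
\begin{align*}
(j-1)\Sigma_j-j\Sigma_{j-1}&=\sum_{i\le j}\big(g(F_j)-g(F_i)\big)\\
&\overset{(a)}{=}\sum_{a<i\le j}r_i(F_j)\overset{(b)}{\le}(j-a)E,
\end{align*}
where (a) uses $\pi_j(F_j)=0$ and the nesting of the sets, and (b) holds because each flow has value at most $E$. Divide by $j(j-1)$ and sum over $j$. Since $\Sigma_a=0$, we get
\begin{align}
\frac{\Sigma_N}{N}\le E\sum_{j=a+1}^N\frac{j-a}{j(j-1)}
=E\Big(\sum_{j=a}^{N-1}\frac1j-1+\frac aN\Big). \label{eq:harmonic}
\end{align}

\emph{Protection in one block.} For each $j>a$, we construct a signed profile $\varphi_j$ such that
\begin{align}
\varphi_j(v)&\le\one(v\in F_j)&&\text{for all }v, \label{eq:p1}\\
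\varphi_j(J)+r_j(J)&\ge E\cdot\one(J\supseteq S)&&\text{for all }J, \label{eq:p2}\\
\varphi_j(V)&\ge0. \label{eq:p3}
\end{align}

In case 1) of Lemma~\ref{lem:flow}, take $\varphi_j=\sum_\gamma\mu_\gamma\varphi_\gamma$. Then \eqref{eq:p1} and \eqref{eq:p3} are immediate. Also $\varphi_j+r_j=\sum_\gamma\mu_\gamma e_\gamma$, and all paths end in $S$. This gives \eqref{eq:p2}.

In case 2), keep only the paths that meet $C$. Let $\gamma'$ be the part of such a path $\gamma$ up to and including its vertex in $C$. Take
\begin{align}
\varphi_j=\varphi_{B,C,z}+\sum_{\gamma\text{ meets }C}\mu_\gamma\varphi_{\gamma'}. \label{eq:case2}
\end{align}
The paths $\gamma'$ avoid $B$, and $B\subseteq F_j$, so \eqref{eq:p1} holds. Each $c\in C$ is the end of paths $\gamma'$ of total weight $1$. Hence $\sum\mu_\gamma e_{\gamma'}(J)\ge|J\cap C|$, and so
\begin{align*}
\varphi_j(J)+r_j(J)\ge z(J\cap(B\cup C)).
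\end{align*}
This gives \eqref{eq:p2}, because $S\subseteq B\cup C$. Finally, $|C|<E$, so $\varphi_j(V)=z(B\cup C)-|C|\ge0$.

\emph{Combining the blocks.} Consider the signed profile
\begin{align*}
\varphi&=\frac1N\Big(\sum_{j\le N}g(\cdot|F_j)+\sum_{j>a}\varphi_j\Big)\\
&=\frac1N\Big(\pi_N+\sum_{j>a}(\varphi_j+r_j)\Big),
\end{align*}
where the second form follows from \eqref{eq:budget}. The first form, with \eqref{eq:p1} and \eqref{eq:p3}, gives $\varphi(v)\le1$ and $\varphi(V)\ge g(V)-\Sigma_N/N$. The second form, with \eqref{eq:p2}, gives $\varphi\ge0$ and $\varphi(J)\ge(1-a/N)E$ for $J\supseteq S$.

By Lemmas~\ref{lem:hash} and~\ref{lem:profile}, the pair
\begin{align*}
\big(\beta+\Sigma_N/N,\ \Lc^*+(a/N)E\big)
\end{align*}
is achievable. Let $N\to\infty$ with $a/N\to\epsilon$. The right side of \eqref{eq:harmonic} tends to $\psi(\epsilon)E$.
\end{IEEEproof}

\begin{remark}
Since $\psi(1-x)=x^2/2+O(x^3)$, a small fraction $x$ of the optimal protection is free to first order. Half of it costs at most $0.2E$, and $90\%$ costs at most $1.41E$.
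\end{remark}

\section{A Matching Lower Bound on $R^*$}\label{sec:conv}

For integers $b\ge2$ and $\ell\ge1$, define a unicast instance $\Gamma_{b,\ell}$ as follows. Its messages are the pairs $(j,x)$ with $0\le j\le\ell$ and $x\in\mathbb{Z}_b^\ell$. Layer $j=0$ is sensitive, so $s=b^\ell$ and $n=(\ell+1)s$. We take $K=\emptyset$. For $j<\ell$, the receiver of $(j,x)$ knows
\begin{align*}
A_{(j,x)}=\{(j,x+\mathbf e_{j+1}),\ (j+1,x)\},
\end{align*}
where $\mathbf e_i$ is the $i$th unit vector. Nobody wants layer $\ell$.

Each layer $j<\ell$ is a union of disjoint cycles of length $b$, and each cycle can be served with $b-1$ transmissions. Hence
\begin{align}
\beta\le\ell s(1-1/b). \label{eq:cycle}
\end{align}
Sending all differences $X_{(j,x)}-X_{(j+1,x)}$ is also a valid code, and it reveals nothing about layer $0$. Hence $\Lc^*=0$ and $E=s$.

\begin{theorem}\label{thm:converse}
For $\Gamma_{b,\ell}$ and every $\Lc\ge0$,
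\begin{align}
R^*(\Lc)-\beta\ge\frac{\ell s}{b}-\Big(\big(1-\tfrac1b\big)^{-\ell}-1\Big)\Lc. \label{eq:converse}
\end{align}
Consequently, for every $\epsilon\in(0,1)$,
\begin{align}
\sup\ \frac{R^*(\Lc^*+\epsilon E)-\beta}{E}=\ln\frac1\epsilon-1+\epsilon, \label{eq:sup}
\end{align}
where the supremum is over all unicast instances with $K=\emptyset$ and $E>0$.
\end{theorem}

\begin{IEEEproof}
Let $h$ be a profile. For $c\in\mathbb{Z}_b^\ell$, put
\begin{align*}
W_c=\{(j,x):x_i\ne c_i\text{ for all }1\le i\le j\}.
\end{align*}
This set contains $S$. For each $x$, select the message $(j,x)\in W_c$ with the largest $j$. Let $G_c$ be the set of the $s$ selected messages.

If $(j,x)\in W_c\setminus G_c$, then $j<\ell$ and $x_{j+1}\ne c_{j+1}$. Both messages of $A_{(j,x)}$ then lie in $W_c$. One is in a higher layer. The other is in the same layer and has a smaller value of $(c_{j+1}-x_{j+1})\bmod b$. So all of $W_c$ can be decoded from $G_c$, one message at a time. It follows that $h(W_c)=h(G_c)\le s$.

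If $c$ is uniformly random, each message lies in $W_c$ with probability at least $(1-1/b)^\ell$. Therefore
\begin{align*}
(1-1/b)^\ell\,h(V|S)\overset{(a)}{\le}\mathbb{E}_c\,h(W_c|S)\overset{(b)}{\le}s-h(S),
\end{align*}
where (a) is Shearer's inequality \cite{shearer} for the almost entropic function $h(\cdot|S)$, and (b) uses $h(W_c)\le s$. If $h(S)\ge s-\Lc$, this gives
\begin{align*}
n-h(V)\ge\ell s-\big((1-1/b)^{-\ell}-1\big)\Lc.
\end{align*}
Lemma~\ref{lem:profile} and \eqref{eq:cycle} now give \eqref{eq:converse}.

Take $\Lc=\epsilon s$ and $\ell=\lceil b\ln(1/\epsilon)\rceil$, and let $b\to\infty$. The right side of \eqref{eq:converse}, divided by $s$, tends to $\ln(1/\epsilon)-(1/\epsilon-1)\epsilon=\psi(\epsilon)$. Together with Theorem~\ref{thm:main}, this proves \eqref{eq:sup}.
\end{IEEEproof}

\begin{example}\label{exm:binary}
The instance $\Gamma_{2,1}$ is \cite[Example~2]{source}. For $\Gamma_{2,\ell}$ we have $s=2^\ell$, and \eqref{eq:converse} reads
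\begin{align*}
R^*(\Lc)-\beta\ge\tfrac12s\log_2s-(s-1)\Lc.
\end{align*}
In the other direction, Theorem~\ref{thm:main} with $\epsilon=\delta/s$ gives $R^*(\Lc^*+\delta)-\beta\le s\ln(s/\delta)$ for $0<\delta<s$. So for fixed $\delta>0$, the worst-case cost of coming within $\delta$ of $\Lc^*$ is $\Theta(s\log s)$ as $s$ runs through the powers of two.
\end{example}

\section{A Leakage-Optimal Index Code}\label{sec:exact}

The bound \eqref{eq:main} diverges as $\epsilon\to0$, because the scheme leaves its first blocks unprotected in order to obtain keys. To reach $\Lc^*$, we must also handle separations that have no capacity to spare. We begin with a way to feed keys into a code.

\begin{lemma}\label{lem:glue}
Let $f$ be valid on $(B,C)$. Let $h_1$ be a profile with $h_1(C)=|C|$ and $h_1(v)=0$ for all $v\in B$. Then there is a profile $h$ with $h(A)\ge f(A)$ for all $A\subseteq B\cup C$, and
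\begin{align*}
h(V)=h_1(V)+f(B\cup C)-|C|.
\end{align*}
\end{lemma}

\begin{IEEEproof}
The hypotheses imply $h_1(J)\ge|J\cap C|$ for all $J$. So $\varphi=h_1+\varphi_{B,C,f}$ satisfies $\varphi(J)\ge f(J\cap(B\cup C))$. It also satisfies $\varphi(v)\le1$. Take $h=\bar\varphi$.
\end{IEEEproof}

The next lemma shows that $\nu$ paths that cross enough cycles can deliver $\nu$ keys while being given only $\nu-1$.

\begin{lemma}\label{lem:rings}
Let $\nu\ge1$. Let $\gamma_1,\dots,\gamma_\nu$ be disjoint paths and $O_1,\dots,O_{\nu^3}$ disjoint cycles. Suppose that each cycle meets some path, and that no cycle contains the first vertex of a path. Suppose also that, along each path, the indices of the cycles visited never decrease. Then the vertices of the paths and cycles can be given linear forms in $\nu$ variables over $\Fb_q$ so that:
\begin{itemize}
\item the last vertices of the paths get the $\nu$ variables;
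\item each vertex, other than the first vertex of a path, gets a linear combination of the forms of its in-neighbors;
\item the first vertex of some path gets the zero form.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Suppose that $\gamma_i$ meets $O_j$. Start at the first vertex of $\gamma_i$ on $O_j$, and go backwards along $O_j$ until a vertex of a path is reached again. Let $\sigma_j(i)$ be the index of that path. The map $\sigma_j$ sends a nonempty finite set to itself, so it permutes some nonempty set $P_j$ cyclically.

Let $x_i^{(\nu^3)}$, $i\in[\nu]$, be the variables. For $j=\nu^3,\dots,1$, define
\begin{align}
x_i^{(j-1)}=\begin{cases}x_i^{(j)}-\lambda_{j,i}\,x_{\sigma_j(i)}^{(j)},&i\in P_j,\\ x_i^{(j)},&i\notin P_j,\end{cases} \label{eq:ring}
\end{align}
with coefficients to be chosen. A vertex of $\gamma_i$ gets $x_i^{(j)}$, where $O_j$ is the last cycle met up to and including that vertex, and $j=0$ if there is none. Every other cycle vertex copies its predecessor on the cycle. The first two requirements then hold for any coefficients.

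Some index $i_0$ lies in at least $\nu^2$ of the sets $P_j$. We will make $x_{i_0}^{(0)}$ vanish. To this end we maintain
\begin{align*}
x_{i_0}^{(0)}=\sum_{i\in Q_j}x_i^{(j)},\qquad Q_0=\{i_0\}.
\end{align*}
By \eqref{eq:ring}, coefficients in $\{0,1,-1\}$ let us obtain $Q_j$ from $Q_{j-1}$ by adding or removing any elements of $\sigma_j(Q_{j-1}\cap P_j)$. We must reach $Q_{\nu^3}=\emptyset$.

For a set $\Jc\subseteq[\nu^3]$ of steps, consider the run that only adds elements. That is, $G_0=\{i_0\}$, and
\begin{align*}
G_j=G_{j-1}\cup\sigma_j(G_{j-1}\cap P_j)\quad\text{for }j\in\Jc,
\end{align*}
while $G_j=G_{j-1}$ for $j\notin\Jc$. Let $\tau(i)$ be the largest $j\in\Jc$ with $i\in P_j$, if there is one.

Start with $\Jc=[\nu^3]$. As long as there are $j\in\Jc$ and $i,i'$ with $i\in G_j\setminus G_{j-1}$ and $\tau(i')=j$, delete $j$ from $\Jc$ and charge the deletion to $(i,i')$. Deletions can only shrink the sets $G_j$. So from then on, $i$ can enter only after step $j$, while $\tau(i')$ is less than $j$ or undefined. Hence no pair is charged twice. As $i\ne i_0$, there are at most $\nu(\nu-1)<\nu^2$ deletions. Thus $\tau(i_0)$ is still defined at the end.

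Now take any $i\in G_{\nu^3}$. Then $j=\tau(i)$ is defined and $i\in G_j$. The stopping rule gives $G_j=G_{j-1}$. So $G_{j-1}\cap P_j$ is nonempty and closed under $\sigma_j$, and it therefore equals $P_j$. Define
\begin{align*}
Q_j=\{i\in G_j:\tau(i)>j\}.
\end{align*}
For $j\notin\Jc$ we have $Q_j=Q_{j-1}$. For $j\in\Jc$ we have $Q_{j-1}\cap P_j=G_{j-1}\cap P_j$, so all additions are allowed. An element $i$ is removed only at step $j=\tau(i)$, where $\sigma_j(Q_{j-1}\cap P_j)=P_j$. So all removals are allowed too, and $Q_{\nu^3}=\emptyset$.
\end{IEEEproof}

Let $c_0=0$ and $c_\nu=c_{\nu-1}+5\nu^5$, so that $c_\nu\le5\nu^6$. Given a profile $g$, the \emph{cost} of a separation $(B,C)$ is $g(B\cup C)$.

\begin{lemma}\label{lem:supply}
Let $g$ be a profile of a unicast instance, and let $T\subseteq V$ have size $\nu$. Then at least one of the following holds.
\begin{enumerate}
\item $T$ has a separation of order less than $\nu$ and cost at most $c_\nu$.
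\item Some profile $h$ has $h(T)=\nu$ and $h(V)\ge g(V)-c_\nu$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use induction on $\nu$. For $\nu=0$, take $h=g$. Let $\nu\ge1$ and assume that 1) fails.

\emph{Linkage.} Let $(B,C)$ be a separation of $T$ of order $\nu$ and cost at most $c_\nu$. We claim that $B\cup C$ contains $\nu$ disjoint paths from $C$ to $T$. Otherwise, by Menger's theorem, a set $C'\subseteq B\cup C$ with $|C'|<\nu$ meets all such paths. Let $B'$ consist of the vertices that reach $T$ in $D[B\cup C]-C'$. Then $B'\subseteq B$, so $(B',C')$ is a separation as in 1). This proves the claim.

\emph{A chain of separations.} We build separations $(B_j,C_j)$ of $T$ of order $\nu$, starting from $(B_0,C_0)=(\emptyset,T)$. Write $V_j=B_j\cup C_j$. At step $j$, apply Lemma~\ref{lem:flow} in $D-B_j$ with target $C_j$, budget $g(\cdot|V_j)/(\nu+1)$ and $\theta=\nu$. Use capacity $1$ on $C_j$ and $\nu/(\nu+1)$ elsewhere. The exhausted set $F$ is tight, so
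\begin{align}
g(F|V_j)\le\nu(\nu+1). \label{eq:step}
\end{align}

If the flow has value $\nu$, we stop. Otherwise we obtain a separation $(B',C')$ of $C_j$ in $D-B_j$, with $B'\subseteq F$ and $b(C')<\nu$. The last inequality forces $|C'|\le\nu$ and $C_j\not\subseteq C'$, so $B'\ne\emptyset$. Put
\begin{align*}
(B_{j+1},C_{j+1})=(B_j\cup B',C').
\end{align*}
This is a separation of $T$ with $V_j\subseteq V_{j+1}$. By \eqref{eq:step}, its cost is at most $g(V_j)+\nu^2+2\nu$.

Mark the index $0$. Mark a later index $j$ whenever $g(V_j)>g(V_i)+\nu$, where $i$ is the previous marked index. We also stop once $\nu^3$ positive indices are marked. Every set $V_j$ or $V_j\cup F$ that occurs has $g$-value at most
\begin{align}
\nu+\nu^3(\nu^2+3\nu)\le5\nu^5. \label{eq:cost}
\end{align}
Since 1) fails, each new separation therefore has order exactly $\nu$. Since $B_j$ grows strictly, the process stops in one of the two ways.

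\emph{First case: a flow of value $\nu$.} Consider the signed profile
\begin{align*}
\varphi=\frac{g(\cdot|V_j)+\nu\,g(\cdot|V_j\cup F)}{\nu+1}+\sum_\gamma\mu_\gamma\varphi_\gamma.
\end{align*}
The supply respects the budget, so $\varphi\ge\sum_\gamma\mu_\gamma e_\gamma\ge0$. On singletons, $\varphi$ vanishes in $B_j$ and is at most the load in $C_j$. In $F\setminus V_j$ it is at most $\frac1{\nu+1}+\frac\nu{\nu+1}=1$. Elsewhere the paths contribute nothing, and it is again at most $1$.

Hence $h_1=\bar\varphi$ is a profile that vanishes on $B_j$. It has $h_1(C_j)=\nu$, and $h_1(V)\ge g(V)-5\nu^5$ by \eqref{eq:cost}. Take disjoint paths $\gamma_1,\dots,\gamma_\nu$ from $C_j$ to $T$ inside $V_j$. Lemma~\ref{lem:glue} with $f=\sum_ie_{\gamma_i}$ gives 2).

\emph{Second case: $\nu^3$ marks.} Let $(B,C)$ be the last separation, and take $\nu$ disjoint paths from $C$ to $T$ inside $B\cup C$. Each path starts outside $B_j$ and ends in $V_j$, and it can enter $V_j$ only at $C_j$. As $|C_j|=\nu$, each path meets $C_j$ exactly once, and the paths cover $C_j$. A path lies outside $V_j$ before this vertex and inside $B_j$ after it.

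Let $i<j$ be consecutive marked indices. If $B_j\setminus V_i$ contained no cycle, its messages could be decoded in order from $V_i\cup C_j$. That would give $g(V_j)\le g(V_i)+\nu$, which is false. We thus obtain $\nu^3$ disjoint cycles in $B$. When they are numbered from the last to the first, each path visits them in nondecreasing order.

If all these cycles meet the paths, assign linear forms by Lemma~\ref{lem:rings}. Otherwise some cycle avoids the paths. By Lemma~\ref{lem:flow}, each vertex of $B$ reaches some $C_j$ inside $B$. So there is a route in $B$ from that cycle to the paths, and we end it at its first vertex on a path. Give one variable to the cycle, the route and the remainder of that path. Give each of the other paths its own variable.

In both situations, give all remaining vertices the zero form. Let $f(A)$ be the rank of the forms on $A$, which is their entropy when the variables are uniform. Then $f(T)=\nu$, and $f(c^*)=0$ for some $c^*\in C$. So $f$ is valid on $(B^*,C^*)$, where $B^*=B\cup\{c^*\}$ and $C^*=C\setminus\{c^*\}$.

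Apply the induction hypothesis to $C^*$ in $\Gamma(V\setminus B^*)$, with the profile $g(\cdot|B^*)$. Suppose it gives a separation $(B',C')$ of order less than $\nu-1$. Then $(B\cup B',C'\cup\{c^*\})$ is a separation of $T$ of order less than $\nu$ and cost at most $5\nu^5+c_{\nu-1}=c_\nu$. This was excluded.

We therefore get a profile $h_1$ that vanishes on $B^*$, with $h_1(C^*)=\nu-1$ and $h_1(V)\ge g(V)-c_\nu$. Lemma~\ref{lem:glue} gives 2).
\end{IEEEproof}

\begin{theorem}\label{thm:exact}
For every unicast instance with $K=\emptyset$,
\begin{align}
R^*(\Lc^*)\le\beta+6s^7.
\end{align}
\end{theorem}

\begin{IEEEproof}
Take $g$ and $z$ from \eqref{eq:gz}, and start with the separation $(B,C)=(\emptyset,S)$ of $S$. Apply Lemma~\ref{lem:supply} to $C$ in $\Gamma(V\setminus B)$, with the profile $g(\cdot|B)$. If it gives a separation $(B',C')$, replace $(B,C)$ by $(B\cup B',C')$ and repeat. Each repetition raises $g(B)$ by at most $c_{|C|}$ and lowers the order.

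Eventually we obtain a separation $(B,C)$ of $S$ and a profile $h_1$ that vanishes on $B$, with $h_1(C)=|C|\le s$ and
\begin{align*}
h_1(V)\ge g(V)-\sum_{\nu\le s}c_\nu\ge n-\beta-5s^7.
\end{align*}
Lemma~\ref{lem:glue} with $f=z$ gives a profile $h$ with $h(S)\ge E$ and $h(V)\ge n-\beta-5s^7-s$. Now apply Lemma~\ref{lem:profile}.
\end{IEEEproof}

\begin{remark}
Unlike \eqref{eq:main}, this bound is not known to be tight. Example~\ref{exm:binary} gives the lower bound $\frac12s\log_2s$ when $s$ is a power of two. We leave open whether $O(s\log s)$ always suffices for leakage exactly $\Lc^*$.
\end{remark}

\section{General Requests and Informed Adversaries}\label{sec:general}

We now allow any instance and any $K$. Let $p$ be the number of receivers, dummies included, that want either a sensitive message or a message of $U$ that another receiver also wants. In a unicast instance $p=s$. Put
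\begin{align*}
\beta_K=\beta(\Gamma(K))+\beta(\Gamma(S\cup U))\le\beta+k.
\end{align*}

\begin{theorem}\label{thm:general}
For every instance and every $\epsilon\in(0,1)$,
\begin{align}
R^*(\Lc^*+\epsilon E)\le\beta_K+p\ln(1/\epsilon). \label{eq:general}
\end{align}
If $\Gamma(S\cup U)$ is unicast, then the bounds of Theorems~\ref{thm:main} and~\ref{thm:exact} hold with $\beta_K$ in place of $\beta$.
\end{theorem}

\begin{IEEEproof}
As in \cite{itw}, encode $X_K$ and $X_{S\cup U}$ separately. The leakage is then that of the second code. Conversely, fixing $x_K$ in a valid code for $\Gamma$ gives a valid code for $\Gamma(S\cup U)$, and ${\rm P_s}$ is an average over $x_K$. So the two problems have the same $\Lc^*$. This proves the last assertion, and reduces \eqref{eq:general} to the case $K=\emptyset$.

For each message $v$ with several receivers, keep one of the requests. Let each other receiver $i$ of $v$ want a new message $v_i$ instead. The enlarged instance is unicast. Extend $g$ and $z$ to it by making $v_i$ a copy of $v$. Let $T$ consist of $S$, the messages that had several receivers, and the new messages. Then $|T|=p$.

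Repeat the proof of Theorem~\ref{thm:main} with target $T$ and $\theta=p+1$. All flows have value at most $p$, so \eqref{eq:harmonic} holds with $p$ in place of $E$. Case 2) of Lemma~\ref{lem:flow} always applies. Inequalities \eqref{eq:p1} and \eqref{eq:p2} remain true, and \eqref{eq:p3} becomes $\varphi_j(V)\ge-p$. The total loss of compression therefore tends to at most
\begin{align*}
p\,\psi(\epsilon)+p(1-\epsilon)=p\ln(1/\epsilon).
\end{align*}

It remains to identify the copies. Let $u,u'\in T$ be two versions of the same message. We claim that each summand of $\varphi$ also satisfies \eqref{eq:signed} for a receiver who knows $u'$ and wants $u$. This is clear for $g(\cdot|F_j)$. In \eqref{eq:case2}, both $u$ and $u'$ lie in $B\cup C$, so $z$ contributes nothing to the conditional entropy. The paths $\gamma'$ contribute at most $\one(u\in C)$, and \eqref{eq:region} subtracts this amount.

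Lemma~\ref{lem:hash} now gives $\bar\varphi(u|u')=0$. Hence the restriction of $\bar\varphi$ to the original messages is a profile of $\Gamma$, with the same values on $S$ and on the whole message set. Lemma~\ref{lem:profile} completes the proof.
\end{IEEEproof}

The last two examples have $s=1$. They show that the dependence on $p$ and on $k$ cannot be avoided.

\begin{example}
Let $K=\emptyset$, and let $p$ receivers want the single sensitive message. Each knows a different non-sensitive message, which nobody wants. Then $n=p+1$, $\beta=1$ and $\Lc^*=0$. Every profile has $h(v|S)\le1-h(S)$ for $v\in U$, so $h(V)\le h(S)+p(1-h(S))$. Hence
\begin{align*}
R^*(\epsilon)-\beta\ge(p-1)(1-\epsilon).
\end{align*}
\end{example}

\begin{example}
Take messages $v_0,\dots,v_k$ and $u_1,\dots,u_k$, with $S=\{v_k\}$ and $K=\{u_1,\dots,u_k\}$. Nobody wants $v_0$. For $i\ge1$, let $A_{v_i}=\{v_{i-1},u_i\}$ and $A_{u_i}=\{v_i\}$. This instance is unicast, with $\beta\le k$ and $\Lc^*=0$.

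For a valid code with leakage rate $\Lc$, put $h(A)=H(X_A|Y)/t$. Since $v_k$ can be decoded from $v_i$ and $K$,
\begin{align*}
h(v_i|u_i)\ge h(v_k|K)\ge1-\Lc.
\end{align*}
So $h(u_i)=h(v_i)-h(v_i|u_i)\le\Lc$. Everything can be decoded from $v_0$ and $K$, which gives $h(V)\le1+k\Lc$. Hence $R^*(\epsilon)-\beta\ge k(1-\epsilon)$.
\end{example}

\end{document}
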